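# The Copy Complexity of Quantum State Certification against Unital Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a known $d$-dimensional state $\sigma$ to accuracy $\epsilon$ in trace norm takes $\Theta(d/\epsilon^2)$ copies in the worst case, and O'Donnell and Wadhwa have nearly determined the cost for each $\sigma$. Their main hard instances are on average purer than $\sigma$. Coherent errors, dephasing and other unital noise cannot have this effect. We determine how far the bounds improve when the noise is promised to be unital.

For $\epsilon$ below an absolute constant, the worst-case cost with entangled measurements becomes $\Theta(\min\{d/\epsilon^2,\ \log^2(2+d\epsilon^2)/\epsilon^4\})$. The lower bound needs only unitary errors. When the promise holds only up to error $\eta$, we find the worst-case tradeoff up to constant factors. The dependence on $d$ turns from polylogarithmic to polynomial at $\eta\asymp\epsilon^2/\log d$.

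For every $\sigma$, we also give an explicit function of the spectrum that describes the best accuracy attainable from $n$ copies under the exact promise. The description is tight up to $\mathrm{polylog}(n)$ factors in accuracy and copies, and an additive $n^{-1/2}$ in accuracy. The additive loss disappears when $\sigma$ is bounded away from the maximally mixed state. Our lower bounds use off-diagonal instances and a symmetrized form of the quantum Ingster–Suslina method.

## 1 Introduction

In quantum state certification, a tester knows a state $\sigma$ and receives copies of an unknown state $\rho$. It must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\epsilon$. With entangled measurements, the worst-case copy complexity is $\Theta(d/\epsilon^2)$ [OW15, BOW19]. O'Donnell and Wadhwa [OW25] showed that a given $\sigma$ costs $\|\sigma\|_{1/2}/\epsilon^2$ copies, up to $\mathrm{polylog}(d/\epsilon)$ factors and a truncation of the spectrum. This is exponential in the number of qubits even for tensor powers of a mixed qubit.

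Their main lower bound perturbs $\sigma$ inside blocks of comparable eigenvalues. They point out that off-diagonal perturbations are unnecessary for this purpose, and so do not study their hardness. But the block-diagonal alternatives have mean $\sigma$, so their average purity exceeds that of $\sigma$. Many standard errors cannot raise purity. Miscalibrated gates, Pauli noise, dephasing and depolarization are all *unital*, meaning that they fix the identity. A small unitary error is, to first order, entirely off-diagonal in the eigenbasis of $\sigma$. We therefore ask:

> *How far can the bounds for state certification be improved when the unknown state arises from the hypothesis by unital noise?*

### 1.1 Our Results

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

**Definition 1.1.** Let $\mathcal M_\eta(\sigma)$ be the set of states within $\eta$, in trace norm, of $\Phi(\sigma)$ for some unital channel $\Phi$. Define $\mathcal U_\eta(\sigma)\subseteq\mathcal M_\eta(\sigma)$ likewise, using only unitary channels. A tester *$\epsilon$-certifies $\sigma$ against* a class if it accepts $\sigma$ and rejects every $\rho$ in the class with $\|\rho-\sigma\|_1\ge\epsilon$, each with probability at least $2/3$. It may measure all its copies jointly. *Unital noise* refers to the class $\mathcal M_0(\sigma)$.

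Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$, where $d\ge2$. Write
$$H_k=\sum_{i\le k}\lambda_i,\qquad T_k=\sum_{i\ge k}\lambda_i,\qquad \varphi_\delta(x)=\min\{x,\sqrt{\delta x}\}.$$

**Definition 1.2.** For $n\ge2$, set $R(\sigma,n)=R_{\rm rot}+R_{\rm cas}$, where the two terms are as follows.

- *Rotation term.* Call $(r,a,b)$ *admissible* if $1\le r\le a<b\le d-r+1$. With $\Gamma=\lambda_a-\lambda_b$ and $T=T_{b+r-1}$, let
$$e(r,a,b)=\min\left\{(r\Gamma)^2,\ \ r\Gamma\sqrt{\frac{\min(H_a,T)}{n}},\ \ \frac{r\sqrt{a\lambda_aT}}{n}\right\}^{1/2}.\tag{1.1}$$
Then $R_{\rm rot}$ is the maximum of $e$ over admissible triples.

- *Cascade term.* Let the bucket $S_j=\{i:2^{-j-1}<\lambda_i\le2^{-j}\}$ have size $d_j$ and mass $p_j=\sum_{i\in S_j}\lambda_i$. Let $J(v)$ be the set of $j$ such that
$$2^j\ge(10n)^3,\qquad d_j\ge2,\qquad p_j\le v\le\min\Big\{\sum_{k\le j-3}p_k,\ \sum_{k\ge j+3}p_k\Big\}.$$
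Then $R_{\rm cas}=\sup_{1/n\le v\le1}\sum_{j\in J(v)}\varphi_{\sqrt{v/n}}(p_j)$.

**Theorem 1.3.** *For every state $\sigma$ and every $n\ge2$, the following hold for $\epsilon$-certification against unital noise.*

1. *$n$ copies do not suffice if $0<\epsilon\le c\left(R(\sigma,n)+\|\sigma-\mathbb 1/d\|_1/\sqrt n\right)$.*
2. *$O(n\log^5n)$ copies suffice if $\epsilon\ge C\log^4 n\cdot\left(R(\sigma,n)+1/\sqrt n\right)$.*

When $\|\sigma-\mathbb 1/d\|_1=\Omega(1)$, the two bounds match up to $\mathrm{polylog}(n)$ factors. In general they may also differ by the additive term $n^{-1/2}$. We lose no factors of $\log d$, which matters because $\log d$ can be the whole dependence on dimension.

For example, take $\sigma=\frac{1-t}{k}\mathbb 1_k\oplus\frac{t}{d-k}\mathbb 1_{d-k}$ with $d\ge2k$ and $t\le1/3$. Here $R_{\rm cas}=0$, and the triple $(\lceil k/2\rceil,k,k+1)$ is optimal up to constants. Thus $R^2\asymp\min\{\sqrt{t/n},\,k\sqrt t/n\}$. For $\epsilon\le c$, the copy complexity is
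$$\frac1{\epsilon^2}+\min\Big\{\frac t{\epsilon^4},\ \frac{k\sqrt t}{\epsilon^2}\Big\}$$
up to $\mathrm{polylog}(1/\epsilon)$ factors. The second summand comes entirely from noncommutativity: an alternative commuting with this $\sigma$ must move mass $\epsilon/2$ between its two eigenspaces.

For tensor powers we obtain the answer up to constants.

**Corollary 1.4.** *Fix a state $\tau$ with at least two distinct nonzero eigenvalues. There is $c_\tau>0$ such that, for large $N$ and $2^{-c_\tau N}\le\epsilon\le c_\tau$, certifying $\tau^{\otimes N}$ against unital noise takes $\Theta_\tau(N/\epsilon^4)$ copies.*

Without the promise, [OW25] gives a lower bound of $2^{\Omega(N)}$. We also determine the worst case up to constants, even for an approximate promise.

**Theorem 1.5.** *Let $d\ge2$, $n\ge1$ and $0\le\eta\le2$. Put*
$$\delta=\eta+\frac1{\sqrt n},\qquad \epsilon_*=\min\Big\{1,\ \delta\ln\Big(1+\frac d{n\delta}\Big)\Big\}^{1/2}.$$

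1. *Some $d$-dimensional $\sigma$ cannot be $c\epsilon_*$-certified against $\mathcal U_\eta(\sigma)$ with $n$ copies.*
2. *Every $d$-dimensional $\sigma$ can be $C\epsilon_*$-certified against $\mathcal M_\eta(\sigma)$ with $O(n)$ copies.*

Fix $\epsilon\le c$. Solving for $n$ at $\eta=0$ gives the worst-case complexity for both unitary errors and unital noise:
$$\Theta\left(\min\Big\{\frac d{\epsilon^2},\ \frac{\log^2(2+d\epsilon^2)}{\epsilon^4}\Big\}\right).$$
The bound $O(\log^2d/\epsilon^4)$ survives for $\eta\le c\epsilon^2/\log d$. On the other hand, part 1 gives the lower bound $\Omega(d/\epsilon^2)\cdot e^{-O(\epsilon^2/\eta)}$ for $\eta>0$. So $\eta=K\epsilon^2/\log d$ forces $\Omega(d^{1-O(1/K)}/\epsilon^2)$ copies, and $\eta=\epsilon^2$ restores the full $\Omega(d/\epsilon^2)$.

### 1.2 Related Work

**Testing under a permutation promise.** The closest earlier work is classical. Canonne and Wimmer [CW21] test identity to a distribution when the unknown distribution is promised to be a relabeling of it. They prove an upper bound of $O(\log^2d/\epsilon^4)$ and, for $\epsilon$ not too small, a lower bound of $\Omega(\log^2d/\epsilon^2)$. We borrow their ideas of testing cumulative masses and of cascading mass through levels of doubling size between two heavy end levels. We also use a collision argument like theirs. Their results concern diagonal alternatives and do not give bounds for individual references.

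**Quantum state certification.** Instance-dependent bounds without a promise appear in [CLO22, CHLL22] for unentangled measurements, and in [OW25] for entangled ones. Bucketing, testing pairs of blocks, and off-diagonal hard instances for unentangled testers all appear in [CLO22]. These works follow the classical theory of [VV17]. More recent work treats limited entanglement [WC26] and certification in fidelity [SST26]. Bluhm et al. [BCE+25] obtain an exponential saving under a different promise, namely that both states are Gibbs states of Ising Hamiltonians. We know of no earlier tight bounds for mixed states under a unitary or unital promise.

**Techniques.** Lemma 4.1 is the quantum Ingster–Suslina method of [OW25], applied to a different member of the family of $\chi^2$-divergences in [TKR+10]. Lemma 6.1 restricts the Hilbert–Schmidt estimator of [BOW19] to one block.

## 2 Technical Overview

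We work in a basis in which $\sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$.

### 2.1 Prior Testing Lower Bounds

The divergence used in [OW25] weights the squared entry $(i,j)$ of a perturbation by $(\lambda_i^{-1}+\lambda_j^{-1})/2$. This works well inside a bucket, but is too large when $\lambda_j\ll\lambda_i$. We use the weight $(\lambda_i\lambda_j)^{-1/2}$. It still tensorizes, and it produces the geometric mean in the last term of (1.1).

### 2.2 Our Lower Bounds

**One rotation.** Rotate $r$ directions by an angle $\theta$ across a spectral gap $\Gamma$. The state moves by about $r\Gamma\theta$, while its diagonal moves by only $r\Gamma\theta^2$. The three terms of (1.1) express three constraints: the angle is bounded, the diagonal must hide in sampling noise, and the coherences must hide from an entangled test.

**Cascades.** Now rotate between many successive levels, so that each level receives as much mass as it passes on. The distances add up, but the mean state changes only at the two ends. For a general spectrum, we instead use local perturbations with zero diagonal. Each violates the promise slightly, over its own range of eigenvalues. One transfer of mass from the top of the spectrum to the bottom repairs all the violations together.

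### 2.3 Upper Bound

Under unital noise, no initial segment of the diagonal can gain mass. We prove matrix inequalities that bound each block of $\rho-\sigma$ in terms of the mass these segments lose. Measuring in the eigenbasis therefore controls most blocks. The rest are handled by an entangled test.

**Organization.** Section 3 collects background. Section 4 presents the method and proves the worst-case lower bound. Section 5 proves the lower bound for each instance, and Section 6 proves the upper bounds.

## 3 Preliminaries

We write $\Delta=\rho-\sigma$ and $\lambda(I)=\sum_{i\in I}\lambda_i$, and set $\lambda_i=0$ for $i>d$. The projector onto the coordinates in $I$ is $P_I$, and $P_k=P_{[1,k]}$. A Hermitian matrix is written $A=A_+-A_-$, with $A_\pm\succeq0$ its positive and negative parts. Both $\operatorname{tr}A_+$ and $\operatorname{tr}A_-$ are subadditive. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

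The function $\varphi_\delta$ is increasing and subadditive, and $\varphi_\delta(ux)\le\sqrt u\,\varphi_\delta(x)$ for $0\le u\le1$. Since $\Gamma\le\lambda_a$, we also have:

**Fact 3.1.** *If $a\ge n\lambda_a$, the third term in (1.1) is at least the second.*

### 3.1 Majorization

For Hermitian $A,B$, write $A\prec B$ if their traces agree and, for every $k$, the sum of the $k$ largest eigenvalues of $A$ is at most that of $B$. We use the following standard facts (see [Bha97] and [Wat18, Chapter 4]).

- Given equal traces, $A\prec B$ if and only if $\operatorname{tr}(A-z)_+\le\operatorname{tr}(B-z)_+$ for all real $z$.
- If $A\prec B$, the spectrum of $A$ lies between the extreme eigenvalues of $B$.
- (Uhlmann) $\rho\in\mathcal M_0(\sigma)$ if and only if $\rho\prec\sigma$.

The sum of the $k$ largest eigenvalues is subadditive, which gives the next fact.

**Fact 3.2.** *If each $B_i$ is diagonal with nonincreasing entries and $A_i\prec B_i$, then $\sum_iA_i\prec\sum_iB_i$.*

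### 3.2 Concentration

**Lemma 3.3.** *Let $W_j\in U(D_j)$ be independent and Haar distributed. If a real function $g$ is $K_j$-Lipschitz in $W_j$ for the Hilbert–Schmidt norm, then $\mathbb Ee^{g-\mathbb Eg}\le\exp(3\sum_jK_j^2/D_j)$.*

*Proof.* The case of one unitary follows from the log-Sobolev inequality of [MM13] and is stated in [OW25, Section 3.2]. In general, integrate out one unitary at a time. Averaging preserves the remaining Lipschitz bounds. ∎

**Fact 3.4.** *Let $\alpha,\beta$ be independent weighted sums of independent uniform signs, with variances at most $V,V'$. Then $\mathbb Ee^{t\alpha^2}\le e^{2tV}$ if $0\le tV\le1/4$, and $\mathbb Ee^{t\alpha\beta}\le e^{t^2VV'}$ if $t^2VV'\le1/2$.*

*Proof.* We have $\mathbb Ee^{s\alpha}\le e^{s^2V/2}$. Averaging over Gaussian $s$ of variance $2t$ gives $\mathbb Ee^{t\alpha^2}\le(1-2tV)^{-1/2}\le e^{2tV}$. For the second claim, integrate out $\beta$ and apply the first. ∎

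**Fact 3.5.** *Let $\hat q$ be the empirical distribution of $N\ge2$ samples from a distribution $q$ on $[d]$. Each of the following holds with probability at least $0.99$, simultaneously for all intervals $I$:*

1. *$|\hat q(I)-q(I)|\le C/\sqrt N$.*
2. *$|\sqrt{\hat q(I)}-\sqrt{q(I)}|\le C\sqrt{\log N/N}$.*

The first is the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90]. The second follows from the Vapnik–Chervonenkis relative deviation bounds [BBL05, Theorem 5.1].

## 4 A Symmetrized Quantum Ingster–Suslina Method

Call a random state $\rho$ *hidden* if $\|\mathbb E\rho^{\otimes n}-\sigma^{\otimes n}\|_1<2/3$. In that case no $n$-copy tester can accept $\sigma$ and reject every value of $\rho$, each with probability $2/3$.

**Lemma 4.1.** *Let $\rho$ be a random state whose support lies in that of $\sigma$. Let $\Delta'=\rho'-\sigma$ be an independent copy of $\Delta$, and set $Z=\operatorname{tr}(\sigma^{-1/2}\Delta\,\sigma^{-1/2}\Delta')$. Then*
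$$\|\mathbb E\rho^{\otimes n}-\sigma^{\otimes n}\|_1^2\le\mathbb Ee^{nZ}-1.$$
*In particular, $\rho$ is hidden if $\mathbb Ee^{nZ}\le1.4$.*

*Proof.* Restrict to the support of $\sigma$. Put $\tau=\sigma^{\otimes n}$ and $A=\mathbb E\rho^{\otimes n}-\tau$. Since $\|\tau^{1/4}\|_4=1$, Hölder's inequality gives
$$\|A\|_1^2\le\|\tau^{-1/4}A\tau^{-1/4}\|_2^2=\mathbb E\big[\operatorname{tr}(\sigma^{-1/2}\rho\,\sigma^{-1/2}\rho')^n\big]-1.$$
The trace on the right is nonnegative and equals $1+Z$. Its $n$th power is therefore at most $e^{nZ}$. ∎

### 4.1 Warmup: The Worst Case

*Proof of Theorem 1.5(1).* Fix integers $r,L\ge1$. Put
$$w=\frac1{6L-3},\qquad r_j=2^{j-1}r\quad(1\le j\le L),\qquad x_j=\frac{2^{1-j}w}{r}\quad(0\le j\le L).$$
Then $x_{j-1}-x_j=x_j$, $r_jx_j=w$ and $Lw\ge1/6$.

Take orthogonal subspaces $E_0,\dots,E_L$, called levels, of dimensions
$$D_0=Lr_1,\qquad D_j=r_j+r_{j+1}\quad(0<j<L),\qquad D_L=Lr_L.$$
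Their total dimension is $((L+3)2^{L-1}+L-3)r\le2\cdot5^{L-1}r$. Let $\omega$ equal $x_j$ on $E_j$ and zero elsewhere. The level masses are $2Lw,3w,\dots,3w,Lw$, so $\omega$ is a state.

**The alternatives.** For each $j\ge1$, pair $r_j$ basis vectors of $E_{j-1}$ with $r_j$ basis vectors of $E_j$. Choose all the pairs to be disjoint. Let
$$f=c\min\{w,\delta,r/n\},\qquad\sin^2\theta=f/w.$$
Obtain $\rho_0$ from $\omega$ by rotating every pair by $\theta$. On a pair joining $E_{j-1}$ to $E_j$, the matrix $\rho_0-\omega$ has eigenvalues $\pm x_j\sin\theta$ and diagonal $(-x_j\sin^2\theta,\,x_j\sin^2\theta)$. Hence $\|\rho_0-\omega\|_1=2L\sqrt{wf}$, and each level passes mass $f$ to the next.

Let $\rho=V\rho_0V^\dagger$, where $V$ acts by an independent Haar unitary on each level. The mean $\bar\omega=\mathbb E\rho$ is scalar on each level. It differs from $\omega$ only by a transfer of mass $f$ from $E_0$ to $E_L$.

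**The hypothesis.** Take $\sigma=\omega$ if $\eta\le n^{-1/2}$, and $\sigma=\bar\omega$ otherwise. In the second case $\|\omega-\sigma\|_1=2f\le4c\eta\le\eta$. So in both cases $\rho\in\mathcal U_\eta(\sigma)$. As $f\le w/4$,
$$\|\rho-\sigma\|_1\ge2L\sqrt{wf}-2f\ge L\sqrt{wf}\ge\sqrt{Lf/6}.\tag{4.1}$$

**Indistinguishability.** We have $\mathbb EZ=\operatorname{tr}(\sigma^{-1}(\bar\omega-\sigma)^2)$. This is at most $9f^2\le36c^2/n$ in the first case, and zero in the second.

Put $Y=\sigma^{-1/4}(\rho_0-\omega)\sigma^{-1/4}$ and $W=V^\dagger V'$. Since $V$ commutes with $\omega$ and $\sigma$, the variable $Z$ equals $\operatorname{tr}(YWYW^\dagger)$ plus a constant. Let $\Pi_j$ project onto $E_j$. If $W$ and $\tilde W$ differ only on $E_j$, Hölder's inequality gives
$$|\operatorname{tr}(Y(W-\tilde W)YW^\dagger)|\le\|W-\tilde W\|_2\,\|\Pi_jY\|_4^2.$$
The same bound holds when the other occurrence of $W$ is changed. So $Z$ is $2\|\Pi_jY\|_4^2$-Lipschitz in the $j$th unitary.

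The matrix $\Pi_jY$ is a direct sum of matrices of rank at most one, one for each pair meeting $E_j$. A pair joining $E_{k-1}$ to $E_k$ gives norm at most $\sqrt{x_k}\sin\theta$, because $\sigma\succeq x_k$ on these two levels. These pairs contribute at most $r_kx_k^2\sin^4\theta=f^2/r_k$ to each of $\|\Pi_{k-1}Y\|_4^4$ and $\|\Pi_kY\|_4^4$. Both levels have dimension at least $r_k$. Lemma 3.3 now gives
$$\mathbb Ee^{nZ}\le\exp\Big(36c^2+24n^2f^2\sum_kr_k^{-2}\Big)\le e^{68c^2}.$$
Thus $\rho$ is hidden.

**Parameters.** Choose $r=\min\{\lceil n\delta\rceil,\lfloor d/2\rfloor\}$ and $L=1+\lfloor\log_5(d/(2r))\rfloor$, so that the construction fits in $\mathbb C^d$. If $r<n\delta$, then $\min\{\delta,r/n\}\ge d/(3n)$. Otherwise $n\delta\le r\le2n\delta$ and $L\gtrsim\ln(1+d/(n\delta))$. In both cases $Lf\gtrsim\epsilon_*^2$, and (4.1) completes the proof. ∎

## 5 Lower Bound

Fix $\sigma$ and $n$. Call a number $x$ *attainable* if some hidden random state always satisfies $\rho\prec\sigma$ and $\|\rho-\sigma\|_1\gtrsim x$. A sum of boundedly many attainable numbers is attainable, by taking the largest. So Theorem 1.3(1) follows from Lemmas 5.1, 5.2 and 5.4 below.

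Given independent uniform signs $\xi_i$ and a set $G$ of positive mass, define the unit vector
$$\psi_G=\sum_{i\in G}\xi_i\sqrt{\lambda_i/\lambda(G)}\,|i\rangle.$$

### 5.1 Lower Bound from One Rotation

**Lemma 5.1.** *$R_{\rm rot}$ is attainable.*

*Proof.* Fix an admissible triple with $e=e(r,a,b)>0$. Write $H=H_a$ and $h=a\lambda_a$. If $T>2h$, then $T_{b+a-1}\ge T-h\ge T/2$. In that case $(a,a,b)$ is admissible and $e(a,a,b)\gtrsim e$. We may therefore assume that we are in one of two cases:

- Case I: $T\le2h$.
- Case II: $r=a$.

Set
$$f=c\min\Big\{r\Gamma,\ \sqrt{\frac{\min(H,T)}n},\ \frac{\sqrt{hT}}{n\Gamma}\Big\},\qquad\sin^2\theta=\frac f{r\Gamma},\qquad x=\Gamma\sin\theta\cos\theta.$$
Then $r\Gamma f=ce^2$ and $x^2\le\Gamma f/r$.

**Construction.** Split the head $[1,a]$ into its residue classes $A_1,\dots,A_r$ modulo $r$. Split the tail $[b,d]$ into $B_1,\dots,B_r$ in the same way. We have $\lambda(A_s)\ge h/(2r)$. A class $B_s$ starts at some $i\le b+r-1$, so monotonicity gives $\lambda(B_s)\ge T_i/r\ge T/r$.

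Put $u_s=\psi_{A_s}$ and $g_s=\psi_{B_s}$. Draw a uniform permutation $\pi$ of $[r]$, and let $U$ rotate each $u_s$ towards $g_{\pi(s)}$ by $\theta$.

Write $\sigma=\sigma_1+\sigma_2+\sigma_3$, where $\sigma_1=(\sigma-\lambda_a)_+$ and $\sigma_3=\min(\sigma,\lambda_b)$. All three summands have nonincreasing diagonals. The middle one equals $\Gamma$ on the head and zero on the tail. Define
$$\rho=\sigma_1'+U\sigma_2U^\dagger+\sigma_3,\qquad\sigma_1'=\begin{cases}\sigma_1&\text{in Case I},\\ (1-\frac fH)\sigma_1+\frac fH\cdot\frac{H-h}aP_a&\text{in Case II}.\end{cases}$$
As $\operatorname{tr}\sigma_1=H-h$ and $f\le H$, we have $\sigma_1'\prec\sigma_1$. Fact 3.2 gives $\rho\prec\sigma$.

The nonzero blocks of $\Delta$ are as follows.

- The head–tail block is $x\sum_su_sg_{\pi(s)}^\dagger$, and the tail–head block is its adjoint.
- The tail block is $\frac fr\sum_sg_sg_s^\dagger$.
- The head block is $-\frac fr\sum_su_su_s^\dagger$ in Case I, and $-\frac fHP_a\sigma$ in Case II.

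In particular, $\|\Delta\|_1\ge2rx\gtrsim\sqrt{r\Gamma f}\gtrsim e$.

**Indistinguishability.** Let $\alpha_s=u_s^\dagger\sigma^{-1/2}u_s'$ and $\beta_s=g_s^\dagger\sigma^{-1/2}g_s'$. These are independent weighted sums of signs. Their variances are $1/\lambda(A_s)\le2r/h$ and $1/\lambda(B_s)\le r/T$. Since $\sigma$ is diagonal, $Z=Z_{\rm head}+Z_{\rm tail}+Z_{\rm off}$, where
$$Z_{\rm tail}=\frac{f^2}{r^2}\sum_s\beta_s^2,\qquad Z_{\rm off}=2x^2\sum_{s:\,\pi(s)=\pi'(s)}\alpha_s\beta_{\pi(s)}.$$
The term $Z_{\rm head}$ equals $\frac{f^2}{r^2}\sum_s\alpha_s^2$ in Case I, and $f^2/H$ in Case II.

We have $nf^2\le c^2\min(H,T)$. Fact 3.4 therefore gives $\mathbb Ee^{3nZ_{\rm tail}}\le e^{6c^2}$ and $\mathbb Ee^{3nZ_{\rm head}}\le e^{24c^2}$. In Case I the latter uses $2r/h\le4r/T$.

Next, $(6nx^2)^2\cdot2r^2/(hT)\le72c^2$. Let $y=e^{72c^2}$, and let $F$ count the fixed points of $\pi^{-1}\pi'$. Fact 3.4 gives
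$$\mathbb Ee^{3nZ_{\rm off}}\le\mathbb Ey^F=\sum_{k=0}^r\frac{(y-1)^k}{k!}\le e^{y-1}.$$
By Hölder's inequality, $\mathbb Ee^{nZ}\le1.4$ for small $c$. ∎

### 5.2 Lower Bound from Cascades

**Lemma 5.2.** *$R_{\rm cas}$ is attainable.*

Fix $v\in[1/n,1]$ with $J=J(v)\neq\emptyset$. Put $\delta=\sqrt{v/n}$ and $f=c\delta$, and note that $1/n\le\delta\le v$.

Let $j\le j'$ belong to $J$, and let $\sigma_S$ be the restriction of $\sigma$ to $S=S_j\cup S_{j'}$. A *gadget with range $[j,j']$* is a random Hermitian matrix $X$ on $S$, with zero diagonal, such that:

- (a) The spectrum of $\sigma_S+X$ lies in $[2^{-j'-2},2^{-j+1}]$.
- (b) For all $z$, $\operatorname{tr}(\sigma_S+X-z)_+\le\operatorname{tr}(\sigma_S-z)_++f$.
- (c) $X$ is a direct sum of independent mean-zero blocks on fixed index sets, called *cells*. Each cell has mass at most $1/(100n^2)$.

**Lemma 5.3.** *Suppose gadgets $X_u$ have disjoint ranges and always satisfy $\|X_u\|_1\ge y_u$. Then $\sum_uy_u$ is attainable.*

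*Proof.* Let $j_-=\min J$ and $j_+=\max J$. The buckets $j\le j_--3$ form a top reservoir of mass $m_1\ge v$. The buckets $j\ge j_++3$ form a bottom reservoir of mass $m_2\ge v$. Obtain $\bar\rho$ from $\sigma$ by scaling these reservoirs by $1-3f/m_1\ge1/2$ and $1+3f/m_2\le2$, respectively. Draw the gadgets independently and put $\rho=\bar\rho+\sum_uX_u$. Then $\operatorname{tr}\rho=1$ and $\|\rho-\sigma\|_1\ge\sum_uy_u$.

To show $\rho\prec\sigma$, we bound each contribution to $\operatorname{tr}(\rho-z)_+-\operatorname{tr}(\sigma-z)_+$. Put $z_0=2^{-j_+-2}$ and $z_1=2^{-j_-+1}$.

- The top reservoir stays above $z_1$. It contributes $-3f$ when $z\le z_1$, and at most zero otherwise.
- The bottom reservoir stays at or below $z_0$. It contributes zero when $z\ge z_0$, and at most $3f$ otherwise.
- By (a) and $\operatorname{tr}X_u=0$, a gadget contributes zero unless $2^{-j'-2}<z<2^{-j+1}$. This forces $z_0<z<z_1$. It also forces the range to contain an integer strictly between $\log_2(1/z)-2$ and $\log_2(1/z)+1$. So at most three gadgets contribute, and by (b) their total is at most $3f$.

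The sum is nonpositive for every $z$. Hence $\rho\prec\sigma$, and in particular $\rho$ is a state.

Partition $[d]$ into the cells and the remaining singletons. Both $\rho^{\otimes n}$ and $\bar\rho^{\otimes n}$ are block diagonal, with blocks indexed by sequences of $n$ parts. By (c), the blocks of $\mathbb E\rho^{\otimes n}$ and $\bar\rho^{\otimes n}$ agree whenever no cell is repeated. The other blocks have total trace at most $\binom n2/(100n^2)$ in either state. Therefore $\|\mathbb E\rho^{\otimes n}-\bar\rho^{\otimes n}\|_1\le1/100$.

Finally, apply Lemma 4.1 to the deterministic state $\bar\rho$. Here $Z=9f^2(1/m_1+1/m_2)\le18c^2/n$. By the triangle inequality, $\rho$ is hidden. ∎

*Proof of Lemma 5.2.* Call $j\in J$ *light* if $p_j\le\delta$, and *heavy* otherwise.

**Light buckets.** Form $\lfloor d_j/2\rfloor$ disjoint pairs in $S_j$. Give each pair the off-diagonal entry $\pm c2^{-j-1}$, with an independent uniform sign. Then $cp_j/3\le\|X\|_1\le cp_j\le f$, and (a)–(c) hold with range $[j,j]$. By Lemma 5.3, the sum of $\varphi_\delta(p_j)=p_j$ over light buckets is attainable.

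**A gadget for two heavy buckets.** Let $j$ and $j'\ge j+2$ be heavy, with $d_{j'}\ge d_j=:r$. Split $S_{j'}$ into groups $G_i$, indexed by $i\in S_j$, whose sizes differ by at most one. Each group has mass between $p_{j'}/(4r)$ and $4p_{j'}/r$.

Put $\Gamma=2^{-j-2}$, so that $r\Gamma\ge p_j/4$. Define $\theta$ by $\sin^2\theta=f/(r\Gamma)\le4c$. Let $U$ rotate each $|i\rangle$ towards $\psi_{G_i}$ by $\theta$. Fact 3.2 gives
$$A:=(\sigma_S-\Gamma P_{S_j})+\Gamma\,UP_{S_j}U^\dagger\prec\sigma_S.$$
Let $X$ be $A$ with its diagonal set to zero.

Then $\sigma_S+X=A+\Lambda$, where $\Lambda$ is diagonal. On $S_j$, its entries equal $f/r\le c2^{-j}$. At $k\in G_i$, its entry is $-\frac fr\lambda_k/\lambda(G_i)\ge-4c2^{-j'}$. The spectrum of $A$ lies in $[2^{-j'-1},2^{-j}]$, so (a) holds. Since $\operatorname{tr}\Lambda_+=f$, (b) holds.

The cells are the sets $\{i\}\cup G_i$, and each has mass at most $2^{-j}+4/r$. As $r\ge2^jp_j\ge1000n^2$, (c) holds. Finally,
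$$\|X\|_1\ge2r\Gamma\sin\theta\cos\theta\gtrsim\sqrt{p_j\delta}.$$

**Choosing the heavy pairs.** Call a heavy $j$ a *record* if $d_j>d_k$ for all heavy $k<j$. If $k$ is the last record before a heavy non-record $j$, then $p_j\le d_k2^{-j}\le2^{k+1-j}p_k$. Summing a geometric series shows that the records carry a constant fraction of $\sum_{j\text{ heavy}}\sqrt{p_j\delta}$.

List the records as $k_1<\dots<k_m$. For each $u\le m-2$ we have a gadget with range $[k_u,k_{u+2}]$. These ranges are disjoint when $u$ runs over one residue class modulo 3. By Lemma 5.3, $\sum_{u\le m-2}\sqrt{p_{k_u}\delta}$ is attainable.

It remains to treat a record $j$ among the last two. Let $r=d_j$ and $a=\max S_j$, and let $b$ be the first index with $\lambda_b\le2^{-j-3}$. Then $r\lambda_b\le p_j/4\le v/4$, so $T_{b+r-1}\ge3v/4$ and the triple is admissible. Also $H_a\ge v$, $r\Gamma\ge p_j/4$ and $n\lambda_a\le1$. Fact 3.1 gives $e(r,a,b)\gtrsim\sqrt{p_j\delta}$, which is attainable by Lemma 5.1. ∎

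### 5.3 Corner Case

The remaining term covers states, such as pure states, for which $R$ vanishes.

**Lemma 5.4.** *$\|\sigma-\mathbb 1/d\|_1/\sqrt n$ is attainable.*

*Proof.* Let $U$ rotate each coordinate plane $(i,d+1-i)$, $i\le d/2$, by $\theta$, where $\sin\theta=c/\sqrt n$. Put $\rho=U\sigma U^\dagger$. If $m$ is a median eigenvalue of $\sigma$, then
$$\|\rho-\sigma\|_1=2\sin\theta\sum_{i=1}^d|\lambda_i-m|\ge\sin\theta\,\|\sigma-\mathbb 1/d\|_1.$$
The two states have purifications with overlap $\operatorname{tr}(U\sigma)\ge\cos\theta$. Thus $\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1\le2\sqrt{1-\cos^{2n}\theta}\le2c$. ∎

This completes the proof of Theorem 1.3(1).

## 6 Upper Bound

We say that a test *verifies* a statement about $\rho$ if, with high probability, it accepts $\sigma$ and rejects any state violating the statement.

### 6.1 Testing One Block

**Lemma 6.1.** *Let $n\ge2$, $P=P_I$ and $Q=P_{I'}$. Suppose that, for known numbers $p,p',\kappa$, the unknown state satisfies*
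$$\operatorname{tr}P\rho\le p,\qquad\operatorname{tr}Q\rho\le p',\qquad\|P\rho P\|_\infty,\ \|Q\rho Q\|_\infty\le\kappa.$$
*Then $O(n\log(1/\gamma))$ copies verify $\|P\Delta Q\|_2^2\le C(\sqrt{pp'}+\kappa)/n$, with error probability $\gamma\le1/3$.*

*Proof.* Let $\mu=\|P\Delta Q\|_2^2$ and $E_{ij}=|j\rangle\langle i|-\sigma_{ij}\mathbb 1$. Measure the Hermitian observable
$$O=\frac1{n(n-1)}\sum_{x\ne y}\ \sum_{i\in I,\,j\in I'}E_{ij}^{(x)}\big(E_{ij}^{(y)}\big)^\dagger,$$
where superscripts label copies. Its mean is $\mu$.

Use the semi-inner product $\langle A,B\rangle=\operatorname{tr}(\rho A^\dagger B)$ and its tensor powers. The centering map $A\mapsto A-\operatorname{tr}(\rho A)\mathbb 1$ is an orthogonal projection. Expanding $O$ gives
$$O-\mu=\frac1n\sum_xG^{(x)}+\frac1{n(n-1)}\sum_{x<y}K^{(x,y)}.$$
Here $G$ is the centering of $P\Delta Q+Q\Delta P$. The operator $K$ is obtained by centering both tensor factors of $K_0+K_0^\dagger$, where $K_0=(Q\otimes P)\,\mathrm{SWAP}$. The summands are mutually orthogonal.

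The seminorm of $G$ is at most $2\sqrt{\kappa\mu}$. Since $K_0^\dagger K_0=P\otimes Q$ and $K_0K_0^\dagger=Q\otimes P$, the seminorm of $K$ is at most $2\sqrt{pp'}$. Hence
$$\operatorname{Var}O\le\frac{4\kappa\mu}n+\frac{4pp'}{n^2}.$$
Threshold the outcome at half the claimed bound and apply Chebyshev's inequality. A majority vote reduces the error to $\gamma$. ∎

### 6.2 Controlling Blocks by the Diagonal

For $x\le y$, define the *layer* $\phi_{x,y}(t)=(t-x)_+-(t-y)_+$.

**Lemma 6.2.** *Let $A$ be Hermitian, and let $B$ be diagonal with nonincreasing entries. Suppose that, for all $z$ and $k$,*
$$\operatorname{tr}(A-z)_+\le\operatorname{tr}(B-z)_++\delta,\qquad\operatorname{tr}P_k(B-A)\le\delta.$$
*Let $X=\phi_{x,y}(A)-\phi_{x,y}(B)$, and let $m$ be the number of diagonal entries of $B$ exceeding $x$. Then*
$$\operatorname{tr}X_-\le2\varphi_\delta\big(m(y-x)\big)\qquad\text{and}\qquad\operatorname{tr}X_-\le\sqrt m\,\|A-B\|_2.$$

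*Proof.* Write $\phi=\phi_{x,y}$. We have $X\succeq-\phi(B)$, and $\phi(B)$ has rank at most $m$. So $\operatorname{tr}X_-\le m(y-x)$, and $X$ has at most $m$ negative eigenvalues. The latter gives $\operatorname{tr}X_-\le\sqrt m\|X\|_2$.

The function $F(t)=\int_x^y(t-z)_+\,dz$ is convex, with 1-Lipschitz derivative $\phi$. Therefore
$$(\phi(s)-\phi(t))^2\le(s-t)^2,\qquad\tfrac12(\phi(s)-\phi(t))^2\le F(s)-F(t)+\phi(t)(t-s).$$
Sum these over eigenvalues $s$ of $A$ and $t$ of $B$, weighted by the squared overlaps of the eigenvectors. The first inequality gives $\|X\|_2\le\|A-B\|_2$. The second gives
$$\tfrac12\|X\|_2^2\le\operatorname{tr}F(A)-\operatorname{tr}F(B)+\operatorname{tr}\phi(B)(B-A)\le2(y-x)\delta.$$
In the last step we used that $\phi(B)=\int_x^y\mathbf 1[B>z]\,dz$ is an integral of projectors $P_k$. Both claims follow. ∎

Now suppose $\rho\prec\sigma$. Define
$$\ell_k=\operatorname{tr}P_k(\sigma-\rho)\ge0,\qquad\ell=\max_k\ell_k.$$
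If $\lambda_{k+1}\le z\le\lambda_k$, with $\lambda_0=\infty$, then
$$\operatorname{tr}(\mathbb 1-P_k)(\rho-z)_++\operatorname{tr}P_k(\rho-z)_-=\operatorname{tr}(\rho-z)_+-\operatorname{tr}P_k(\rho-z)\le\ell_k.\tag{6.1}$$
The inequality holds because $\operatorname{tr}(\rho-z)_+\le\operatorname{tr}(\sigma-z)_+=\operatorname{tr}P_k(\sigma-z)$.

**Lemma 6.3.** *Let $\rho\prec\sigma$. Let $I=[s,t]$ and $I'=[s',t']$ satisfy $I=I'$ or $t<s'$. Put $r=\min(|I|,|I'|)$ and $\Gamma=\lambda_s-\lambda_{t'}$. Assume that $\delta\ge\max_{s-1\le k\le t}\ell_k$ if $I=I'$, and that $\delta\ge\min(\ell_t,\ell_{s'-1})$ otherwise. Then*
$$\|P_I\Delta P_{I'}\|_1\lesssim\ell+\delta+\min\Big\{\sqrt{r\Gamma\delta},\ \sum_j\varphi_\delta\big(\lambda(I\cap S_j)\big)\Big\}.$$

*Proof.* **Diagonal blocks.** Let $A$ and $B$ be the restrictions of $\rho$ and $\sigma$ to $I$. For a rank-$m$ projector $E\preceq P_I$, majorization gives $\operatorname{tr}(P_{s-1}+E)\rho\le H_{s-1+m}$. So the $m$ largest eigenvalues of $A$ exceed those of $B$ by at most $\ell_{s-1}$ in total. This gives the first hypothesis of Lemma 6.2. The second holds because the partial sums of the diagonal of $B-A$ are $\ell_k-\ell_{s-1}$. Also $|\operatorname{tr}(A-B)|\le\delta$, so
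$$\|A-B\|_1\le\delta+2\operatorname{tr}(A-B)_-.$$

For the first bound, let $X$ come from the layer $[\lambda_t,\lambda_s]$. Then
$$A-B=(A-\lambda_s)_++X-(A-\lambda_t)_-.$$
We have $\operatorname{tr}(A-\lambda_t)_-=\operatorname{tr}(A-\lambda_t)_+-\operatorname{tr}(A-\lambda_t)\le2\delta$. Lemma 6.2 then gives $\operatorname{tr}(A-B)_-\le2\sqrt{r\Gamma\delta}+2\delta$.

For the second bound, expand $A-B$ over the layers $[2^{-k-1},2^{-k}]$, $k\ge0$. For layer $k$, the quantity $m(y-x)$ is at most $\sum_{j\le k}2^{j-k}\lambda(I\cap S_j)$. Hence
$$\operatorname{tr}(A-B)_-\le2\sum_j\sum_{k\ge j}2^{(j-k)/2}\varphi_\delta(\lambda(I\cap S_j))\lesssim\sum_j\varphi_\delta(\lambda(I\cap S_j)).$$

**Off-diagonal blocks.** Choose $k\in\{t,s'-1\}$ with $\ell_k\le\delta$, and put $M=\rho-\lambda_k$. Then
$$P_I\Delta P_{I'}=P_IM_+P_{I'}-P_IM_-P_{I'}.$$
For $N\succeq0$, let $E\preceq P_I$ and $E'\preceq P_{I'}$ project onto the column and row spaces of $P_INP_{I'}$. Both have rank at most $r$. By Cauchy–Schwarz,
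$$\|P_INP_{I'}\|_1^2\le\operatorname{tr}(EN)\operatorname{tr}(E'N).$$
Put $w=\min\{r\Gamma,\lambda(I)\}$. We apply this inequality twice.

- For $N=M_+$, (6.1) gives $\operatorname{tr}E'N\le\delta$. We also have $N\preceq(\lambda_s-\lambda_k)+(\rho-\lambda_s)_+$, so (6.1) at index $s-1$ gives $\operatorname{tr}EN\le r\Gamma+\ell$. Finally, $N\preceq\rho$ gives $\operatorname{tr}EN\le\lambda(I)+\ell$.
- For $N=M_-$, (6.1) gives $\operatorname{tr}EN\le\delta$. We also have $N\preceq(\lambda_k-\lambda_{t'})+(\rho-\lambda_{t'})_-$, so (6.1) at index $t'$ gives $\operatorname{tr}E'N\le r\Gamma+\ell$. Finally, $N\preceq\lambda_k$ gives $\operatorname{tr}E'N\le\lambda(I)$.

Thus $\|P_I\Delta P_{I'}\|_1\le2\sqrt{\delta(w+\ell)}\le2\sqrt{\delta w}+\delta+\ell$. To finish, use $\sqrt{\delta\lambda(I)}\le\delta+\varphi_\delta(\lambda(I))$ and the subadditivity of $\varphi_\delta$. ∎

### 6.3 Bucketing

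Call an interval $[s,t]$ *balanced* if
$$H_s,\,T_t\ge1/n,\qquad H_t\le2H_s,\qquad T_t\ge\tfrac34T_s.$$
Subintervals of balanced intervals are balanced. If $[s,t]$ is balanced and $r\le t-s+1$, then $(r-1)\lambda_t\le T_s-T_t$, and so
$$T_{t+r-1}\ge T_s/2.\tag{6.2}$$

**Lemma 6.4.** *The set $[d]$ can be partitioned into $O(\log^2n)$ intervals $I=[s,t]$, each of one of the following types.*

- *Negligible: $\lambda(I)\le1/n$.*
- *Short: $I$ is balanced and $|I|\le s$.*
- *Long: $I$ is balanced and is a union of buckets with $2^j\ge(10n)^3$. Moreover, there is $v\in[1/n,1]$ with $\min(H_t,T_s)\le2v$ such that each of these buckets with $d_j\ge2$ belongs to $J(v)$.*

*Proof.* The indices with $H_i<1/n$ form a negligible interval, as do those with $T_i<1/n$. Cut the rest greedily into maximal balanced intervals. From the start of one to the start of the next, either $H$ doubles or $T$ falls by a factor $3/4$. So there are $O(\log n)$ of them.

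Let $G=[a,b]$ be one of these intervals, with $a\in S_{j_1}$ and $b\in S_{j_2}$. Set $v=\min(H_a,T_b)$. Consider the buckets with $j_1+3\le j\le j_2-3$ and $2^j\ge(10n)^3$. Each lies strictly inside $G$, so
$$p_j\le\min(H_b-H_a,\ T_a-T_b)\le v.$$
Each also has $\sum_{k\le j-3}p_k\ge H_a$ and $\sum_{k\ge j+3}p_k\ge T_b$. Their union, if nonempty, is therefore a long interval.

Over all $G$, only $O(\log n)$ nonempty sets $G\cap S_j$ remain. Let $[s,t]$ be one of them. Its indices up to $t/(2n)$ have mass at most $\frac t{2n}\cdot2\lambda_t\le1/n$, so they form a negligible interval. Cutting the rest at powers of two gives $O(\log n)$ short intervals. ∎

### 6.4 Proofs of the Upper Bounds

*Proof of Theorem 1.3(2).* Let $q$ be the diagonal of $\rho$. By Fact 3.5(2), measuring $O(n\log n)$ copies in the eigenbasis of $\sigma$ verifies that
$$|\sqrt{q(I)}-\sqrt{\lambda(I)}|\le n^{-1/2}\quad\text{for all intervals }I.\tag{6.3}$$
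Assume from now on that (6.3) holds. Applying it to $[1,k]$ and $[k+1,d]$ gives
$$\ell_k\le2\sqrt{\min(H_k,T_{k+1})/n}+1/n\le3n^{-1/2}.\tag{6.4}$$

Take intervals $I=[s,t]$ and $I'=[s',t']$ from Lemma 6.4, with $I=I'$ or $t<s'$. We show that the bound
$$\|P_I\Delta P_{I'}\|_1\lesssim R(\sigma,n)+n^{-1/2}\tag{6.5}$$
either holds already or can be verified by one use of Lemma 6.1.

**Case 1: one of the intervals is negligible.** If $G$ is negligible, then by (6.3),
$$\|P_G\Delta\|_1\le\sqrt{q(G)}+\lambda(G)\le3n^{-1/2}.$$

**Case 2: $I$ is long.** By (6.4), Lemma 6.3 applies with $\delta=C\sqrt{v/n}$. The buckets of $I$ with $d_j\ge2$ contribute $O(R_{\rm cas})$. Its singleton buckets have total mass at most $1/n$. So (6.5) holds.

**Case 3: $I$ is short and $I'$ is balanced.** Let $r$ and $\Gamma$ be as in Lemma 6.3, and let $T=T_{t'+r-1}$. By (6.2), $T\ge T_{s'}/2$. By (6.4), Lemma 6.3 applies with $\delta=C\sqrt{\min(H_s,T)/n}$. It gives
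$$\|P_I\Delta P_{I'}\|_1\lesssim n^{-1/2}+\sqrt{r\Gamma\delta}.$$
If $r\Gamma\le\delta$, this proves (6.5). Otherwise $(r,s,t')$ is admissible, and its first term in (1.1) exceeds its second. If the second term is at most the third, we again have (6.5).

So suppose the third term is strictly the smallest. By Fact 3.1, $s<n\lambda_s\le n/s$. Hence $r\le s<\sqrt n$ and $s\lambda_s>1/n$. From (6.3) we get $q(I)\le4s\lambda_s$ and $q(I')\le8T$. By (6.1) at index $s-1$, the restrictions of $\rho$ to $I$ and to $I'$ have operator norm at most $\kappa=\lambda_s+3n^{-1/2}$. Note that $r\kappa\le4$. Lemma 6.1 therefore verifies
$$\|P_I\Delta P_{I'}\|_1^2\le r\|P_I\Delta P_{I'}\|_2^2\lesssim\frac{r\sqrt{s\lambda_sT}}n+\frac1n\le R_{\rm rot}^2+\frac1n.$$

There are $O(\log^4n)$ pairs, and which of them need a test depends only on $\sigma$ and $n$. Run each test on fresh copies with error probability $c/\log^4n$, and accept if all tests accept. This uses $O(n\log^5n)$ copies. Summing (6.5) over the pairs shows that the tester verifies $\|\Delta\|_1\lesssim\log^4n\cdot(R+n^{-1/2})$. ∎

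*Proof of Theorem 1.5(2).* If $\epsilon_*=1$ there is nothing to prove. By Fact 3.5(1) and Lemma 6.1 with $P=Q=\mathbb 1$, $O(n)$ copies verify both
$$\max_k\operatorname{tr}P_k(\sigma-\rho)\le n^{-1/2}\qquad\text{and}\qquad\|\Delta\|_2^2\lesssim1/n.$$
Every $\rho\in\mathcal M_\eta(\sigma)$ satisfies $\operatorname{tr}(\rho-z)_+\le\operatorname{tr}(\sigma-z)_++\eta$. So Lemma 6.2 applies to $A=\rho$ and $B=\sigma$, with $\delta=\eta+n^{-1/2}$.

Let $k=\lceil n\delta\rceil$. If $d\le k$, then $\|\Delta\|_1^2\lesssim d/n\lesssim\epsilon_*^2$. Otherwise put $y_l=\lambda_{2^lk}$, and let $L$ be the least integer with $2^Lk>d$. Expand $\Delta$ over the layers $[y_0,1]$ and $[y_l,y_{l-1}]$, $1\le l\le L$.

By the second bound of Lemma 6.2, the top layer contributes $O(\sqrt{k/n})=O(\sqrt\delta)$ to $\operatorname{tr}\Delta_-$. By the first bound, layer $l$ contributes at most $2\sqrt{\delta w_l}$, where
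$$w_l=2^lk(y_{l-1}-y_l)\le2\operatorname{tr}\phi_{y_l,y_{l-1}}(\sigma).$$
Thus $\sum_lw_l\le2$, and Cauchy–Schwarz gives $\|\Delta\|_1=2\operatorname{tr}\Delta_-\lesssim\sqrt{\delta L}\lesssim\epsilon_*$. ∎

*Proof of Corollary 1.4.* In this proof constants may depend on $\tau$. Let $\sigma=\tau^{\otimes N}$, and draw $i$ with probability $\lambda_i$. Then $\log_2(1/\lambda_i)$ is a sum of $N$ i.i.d. bounded nonconstant variables. Call its mean $\mu$.

For the upper bound, Cauchy–Schwarz with weights $1+(j-\mu)^2/N$ gives $\sum_j\sqrt{p_j}\lesssim N^{1/4}$. By Fact 3.5(1), $O(n)$ copies verify $\ell\le n^{-1/2}$. Lemma 6.3 with $I=I'=[d]$ then gives $\|\Delta\|_1\lesssim(N/n)^{1/4}$.

For the lower bound, let $n$ be a small constant multiple of $N/\epsilon^4$. All eigenvalues are at most $\|\tau\|_\infty^N$. So for small $c_\tau$ and large $N$, every nonempty bucket has $2^j\ge(10n)^3$. The Berry–Esseen theorem gives $p_j\lesssim N^{-1/2}$ for all $j$. The buckets outside $J(1/10)$ therefore have total mass at most $1/5+o(1)$. Since $\varphi_\delta(p_j)=p_j\min\{1,\sqrt{\delta/p_j}\}$, we obtain $R_{\rm cas}\gtrsim\min\{1,(N/n)^{1/4}\}$. Now apply Theorem 1.3(1). ∎
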